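# Stability and Uniqueness of Frequency Pricing for Self-Interested Loads in Lossless Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Topcu, Li and Low showed that the swing dynamics solve an optimal load control (OLC) problem when every load obeys a prescribed feedback law. We determine which local prices make obedience unnecessary, for lossless networks with fixed voltage magnitudes and constant disturbances. If loads are paid their local frequency deviation per unit of extra consumption, any behavior with sublinear regret drives the frequency to the OLC optimum in time-averaged mean square. This holds for linearized flows, and for sinusoidal flows on trajectories that keep synchronism. Our main result is the converse. If inertias are positive and their ratio to damping has no prior bound, no other causal, time-invariant, fading-memory function of local frequency has this property on every network. Any such tariff that is not affine and memoryless pays loads to sustain an oscillation on a network with at most two buses. For sinusoidal flows and unbounded inertia-to-damping ratio, we also characterize the local billing rules, under two mild normalizations, that no energy-neutral cycle can exploit. They are the rules dominated by one common multiple of the frequency payment. Finally, a nonaffine steady-state price curve is exploitable for any inertia and damping, once a line is strong enough.

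## I. Introduction

### A. Motivation

Schweppe *et al.* [2] proposed that loads should help regulate frequency, and that prices should induce them to do so. Zhao, Topcu, Li and Low [1] established the first half of this program for multimachine networks. They identified the frequency deviation as the Lagrange multiplier of OLC. They then proved convergence to the optimum when each load equates its marginal disutility with the local frequency deviation.

The second half concerns loads that cannot be told what to do. Their owners run software that the operator never sees, with its own delays and learning rules. A large owner can also notice that its consumption moves the frequency. The operator controls only the bill.

A Lagrange multiplier suggests a price, but it does not settle the design. Steady-state optimality cannot distinguish the frequency from a filtered version of it. The obedient law stays stable if the frequency first passes through a deadband or a cap. On the other hand, real-time prices are known to be capable of destabilizing a grid [4]. We therefore ask which bills, computed from what a meter can see, make self-interest stabilize every network.

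### B. Summary

We consider lossless lines, fixed voltage magnitudes and constant disturbances. A billing rule may depend on the meter's own frequency and consumption, and may be tuned to the local inertia and damping. It may not depend on the rest of the network.

1. *Sufficiency.* Suppose loads are paid the frequency deviation and do as well in the long run as their best constant consumption in hindsight. Then the frequency and the cost converge to the OLC optimum in time average. With sinusoidal flows we assume that synchronism is kept (Theorem 1).
2. *Uniqueness.* If inertias are positive and their ratio to damping is unbounded, no other causal, time-invariant, fading-memory tariff does this on every network. In the linearized model of [1], one load acting alone exposes the failure (Theorem 2).
3. *General billing rules.* With sinusoidal flows and unbounded inertia-to-damping ratio, suitably normalized rules admit no profitable energy-neutral cycle exactly when they are dominated by one common multiple of the frequency payment. Neither causality nor continuity in the frequency is assumed (Theorem 3).
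4. *Price curves.* A fading-memory tariff whose steady-state curve has a deadband, a cap or any curvature is exploitable across a strong line, whatever the inertia and damping (Theorem 4).

The first result is short and uses known tools. The substance lies in the other three.

### C. Prior work and structure of paper

The stability theorem of [1] has been extended to sinusoidal flows and to passive dynamic controllers [5], [6]. Converse passivity theorems appear in [11]. All of these place conditions on the controllers.

Pricing for frequency control goes back to [2], [3]. Particular bidding and price dynamics are coupled to the swing equations in [7], [8], and truthful reporting to a central controller is studied in [9]. Liu and Dvorkin [10] compute a price from frequency measurements by a PID law, and leave network dynamics and budget balance for future work. We know of no earlier characterization of the tariffs that work.

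Several ideas are borrowed. Theorem 1 combines the energy function of [1] with the usual argument for no-regret play in concave games [12]. The link between regret and passivity appears in [13]. In finance, absence of manipulation forces permanent price impact to be linear [14], [15], and absence of arbitrage under frictions yields a consistent linear price [16]. Our separation argument follows that pattern, with the network itself among the variables. The transfer of power between harmonics by a nonlinear reactance, used in Lemma 2, is classical [17].

Section II gives the model and Section III the results. Section IV proves the theorems, Section V works out examples, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Network model

**Units and buses.** A *unit* $u$ has inertia $M_u\ge0$, damping $D_u>0$, a controllable load $d_u$ and a meter. A *network* is a connected finite graph with line coefficients $B_{ij}>0$, in which each bus hosts one or more units. Bus $j$ has angle $\theta_j$ and frequency deviation $\omega_j=\dot\theta_j$. We write $\omega_u$ for the frequency at the bus of $u$.

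**Dynamic network model.** For constant injections $p_j$,

$$\sum_{u\text{ at }j}\big(M_u\dot\omega_j+D_u\omega_j+d_u\big)+\sum_{i\sim j}B_{ij}\,\sigma(\theta_j-\theta_i)=p_j. \tag{1}$$

The *linearized model* has $\sigma(\eta)=\eta$. With one unit per bus it is the model of [1], with initial flows that come from angles. The *sinusoidal model* has $\sigma=\sin$. Put $P=\sum_jp_j$ and $D=\sum_uD_u$.

Each unit has a compact action set $A_u\subset\mathbb R$ and a continuous disutility $c_u$ on $A_u$. A *trajectory* is a solution of (1) on $t\ge0$ with measurable $d_u(t)\in A_u$. It is *synchronous* if

$$\Delta(T):=\max_{i,j}|\theta_i(T)-\theta_j(T)|=o(T).$$

Frequencies are bounded on every trajectory. In the sinusoidal model each $\omega_j$ solves a stable scalar equation with bounded input. In the linearized model, the angle differences and the frequencies at buses with inertia form the state of a stable linear system with bounded input (apply [1, Thm. 1 and Remark 5] with the loads fixed). There $\Delta$ is bounded too, so every trajectory is synchronous.

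**Optimal load control.** OLC minimizes $\sum_uc_u(d_u)+Dw^2/2$ subject to $\sum_ud_u+Dw=P$. With $c_u^*(y)=\max_{z\in A_u}(yz-c_u(z))$, its dual objective is

$$\Phi(w)=wP-\sum_uc_u^*(w)-Dw^2/2. \tag{2}$$

Let $\omega^*$ be the unique maximizer and let $J^*=\Phi(\omega^*)$. Choose $d_u^*\in\partial c_u^*(\omega^*)$ with $\sum_ud_u^*+D\omega^*=P$.

Call the costs *regular* if each $A_u$ is an interval, possibly a point, and each $c_u$ is strictly convex and $C^2$. This is the setting of [1], and $(d^*,\omega^*)$ is then the OLC optimum. For other costs, such as on-off loads, it is the optimum of the convexified problem.

Summing (1) over the buses gives

$$\frac1T\int_0^T\sum_u(d_u+D_u\omega_u)\,dt=P+O(1/T). \tag{3}$$

Let $J(T)$ be the average of $\sum_u(c_u(d_u)+D_u\omega_u^2/2)$ over $[0,T]$, and put $\Gamma_u(z)=c_u(z)+c_u^*(\omega^*)-\omega^*z\ge0$. By (3),

$$J(T)=J^*+\frac1T\int_0^T\sum_u\Big(\Gamma_u(d_u)+\tfrac12D_u(\omega_u-\omega^*)^2\Big)dt+O(1/T). \tag{4}$$

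Hence no trajectory has long-run cost below $J^*$.

**Tariffs.** Unit $u$ is paid $\pi_u(t)$ per unit of extra consumption, so $\pi_u$ is minus the deviation of the spot price. A *tariff* sets $\pi_u=G_u\omega_u$, where $(G_u\omega)(t)=\gamma_u(\omega(t+\cdot))$ for a functional $\gamma_u$ on bounded continuous signals. We require two properties.

- *Causality:* $\gamma_u(\omega)$ depends only on $\omega|_{(-\infty,0]}$.
- *Fading memory* (cf. [18]): $\gamma_u(\omega_n)\to\gamma_u(\omega)$ whenever the $\omega_n$ are uniformly bounded and converge to $\omega$ uniformly on compact sets.

Continuous price curves, delays, stable filters and their compositions qualify. A bounded continuous prehistory of $\omega_u$ is part of the initial condition. The *frequency tariff* is $\pi_u=\omega_u$.

**Catalog.** The *type* of a unit consists of $M_u$, $D_u$ and its billing rule. Costs are private and are not part of the type. We fix a nonempty catalog of types. "Every network" means every network built from any number of units of these types, with arbitrary $B_{ij}>0$. Theorems 2 and 3 assume the following.

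**Condition 1.** The ratio $M_u/D_u$ is unbounded over the catalog.

This holds for any rule offered at all parameter values allowed in [1]. Section V-D shows that Theorem 3 needs it.

## III. Design and stability of frequency pricing

### A. Regret and money pumps

The payoff of unit $u$ is $V_u(T)=\int_0^T(\pi_ud_u-c_u(d_u))\,dt$. Its *regret* is what it lost relative to the best constant action at the realized prices:

$$R_u(T)=T\,c_u^*\Big(\frac1T\int_0^T\pi_u\,dt\Big)-V_u(T),\qquad R=\sum_uR_u. \tag{5}$$

A trajectory has *no regret* if $\limsup R(T)/T\le0$. Only the sum is restricted, so an owner of several units may trade them off against each other. A signal $x$ converges to $x^*$ *in mean square* if $\frac1T\int_0^T|x-x^*|^2dt\to0$.

A large owner anticipates its effect on the price. Partition the units among owners $o$, and put $S_o(z)=\sum_{u\in o}z_u$. The *strategic regret* of $o$ is the most it could have gained on $[0,T]$ by switching to constant loads. Here the frequency is recomputed from (1), and the other owners' consumption signals are held fixed. For regular costs, the *Cournot point* is

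$$d^c=\arg\min_{z_u\in A_u}\ \sum_uc_u(z_u)+\frac{(P-\sum_uz_u)^2}{2D}+\sum_o\frac{S_o(z)^2}{2D},\qquad \omega^c=\frac{P-\sum_ud_u^c}{D}. \tag{6}$$

To describe manipulation, fix a period $\tau$. Let $X$ be the space of smooth real $\tau$-periodic functions with mean zero, and let $\langle x,y\rangle$ be the time average of $xy$. A *cycle* is a smooth $\tau$-periodic solution $(\theta,d)$ of (1), for some constant $p$, with every $d_u\in X$. Thus each load returns all the energy it takes. The cycle is *$\varepsilon$-small* if $|\theta_i-\theta_j|<\varepsilon$ on every line at all times.

A *settlement rule* is any function $\Psi_u:X\times X\to\mathbb R$, giving the average payment to $u$ in terms of $(\omega_u,d_u)$. A tariff induces $\Psi_u(\omega,d)=\langle G_u\omega,d\rangle$. A *money pump* is a cycle with $\sum_u\Psi_u(\omega_u,d_u)>0$.

### B. Main results

**Theorem 1.** *Under the frequency tariff, consider a synchronous trajectory of either model.*

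1. *There is a constant $C$ such that, for all $T$,*
$$\int_0^T\sum_u\big(D_u(\omega_u-\omega^*)^2+\Gamma_u(d_u)\big)dt\le R(T)+C(1+\Delta(T)).$$
*If the trajectory has no regret, then every $\omega_j\to\omega^*$ in mean square and $J(T)\to J^*$.*
2. *In the linearized model with regular costs, suppose the strategic regrets sum to at most $o(T)$. Then $\omega_j\to\omega^c$ and $d\to d^c$ in mean square, and $\lim J(T)\le J^*+\sum_oS_o(d^*)^2/(2D)$.*
3. *Suppose $0\in A_u$ and $c_u(0)=0$ for all $u$, and $\sum_uV_u(T)\ge-o(T)$. Then $\limsup J(T)\le P^2/(2D)$, which is the steady-state cost with no load control.*

**Theorem 2.** *Fix either model. Assume Condition 1, and let every type have $M_u>0$ and a tariff $G_u$. The following are equivalent.*

- *(a) On every network, for all constant injections and regular costs, every synchronous no-regret trajectory has all $\omega_j\to\omega^*$ in mean square.*
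- *(b) $G_u\omega=\omega$ for every type $u$ and every bounded continuous $\omega$.*

*Moreover, if some $G_u$ is not of the form $G_u\omega=a+k\omega$, there is a money pump on a network with at most two buses. For suitable regular costs it is a no-regret trajectory with nonconstant periodic frequency. In the linearized model, it can be chosen with $d_u\equiv0$ for all units but one. In the sinusoidal model, it can be chosen with at most two units and $\varepsilon$-small, for any given $\varepsilon>0$.*

**Theorem 3.** *Consider the sinusoidal model, assume Condition 1, and fix $\tau,\varepsilon>0$. For every type and every $\omega\in X$, suppose that $\Psi_u(\omega,0)\ge0$ and that $\Psi_u(\omega,\cdot)$ is bounded below on some sup-norm ball about $0$. Then no network has an $\varepsilon$-small money pump of period $\tau$ if and only if there is one constant $k\ge0$ such that*

$$\Psi_u(\omega,d)\le k\,\langle\omega,\ d+D_u\omega\rangle\qquad\text{for all types }u\text{ and all }\omega,d\in X. \tag{7}$$

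*In particular, let $\Psi_u(\omega,d)=\langle\pi_u(\omega),d\rangle$, where $\pi_u$ is an arbitrary map from $X$ to integrable $\tau$-periodic functions. Then there is no such pump if and only if, for one $k\ge0$, every $\pi_u(\omega)-k\omega$ is constant in time almost everywhere.*

The *steady-state curve* $g_u(w)$ of a tariff is the price it assigns to the constant signal $w$.

**Theorem 4.** *Fix either model, any type $u$ with a tariff, and $\varepsilon>0$. If $g_u$ is not affine, then for all large $B$, two buses with one unit of type $u$ each, joined by a line of coefficient $B$, have an $\varepsilon$-small money pump.*

### C. Implications

1. *Self-interest can replace obedience.* The law of [1] is the instantaneous best response to the frequency tariff, so it has $R_u\le0$. Theorem 1 covers any other behavior with no regret, whatever its internal dynamics. Part 3 also covers collusion, provided the loads as a group do not lose money.

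2. *The frequency is the only right price.* In [1] the local frequency is shown to carry enough information for optimal decisions. Under the assumptions of Theorem 2, a tariff must pass that information on unchanged.

3. *Common tariff features can be exploited.* Under the assumptions of Theorem 3, smoothing, delay, block averaging, integral action, derivative action and unequal slopes each admit a pump on some network. Deadbands and caps do so even without Condition 1.

4. *Safe rules have one form.* By (7), a safe rule is a common multiple of the frequency payment minus a nonnegative fee. The term $D_u\omega$ says that frequency-sensitive load may be paid at the same rate.

5. *The budget balances.* Suppose the injections and the frequency-sensitive loads are also settled at the local frequency. Multiplying (1) by $\omega_j$ and summing shows that the operator's net outlay equals the decrease in stored energy. This stays bounded as $T\to\infty$.

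## IV. Convergence and uniqueness analysis

The argument has three steps.

1. An energy balance turns regret into a bound on the distance from the optimum (Lemma 1).
2. Absence of pumps forces the price to be a linear, zero-phase function of the frequency. Lemma 2 derives this from strong lines and heavy machines. Lemma 3 derives it from a tuned neighboring bus.
3. A causal zero-phase tariff has no memory (Lemma 4).

For general settlement rules, a separation argument first produces a price to which Lemma 2 applies.

**Lemma 1.** *Let constants $z_u,w$ satisfy $\sum_uz_u+Dw=P$. On every trajectory there is a constant $C$ with*

$$\int_0^T\sum_u\big(D_u(\omega_u-w)^2+(\omega_u-w)(d_u-z_u)\big)dt\le C(1+\Delta(T)). \tag{8}$$

*Proof of Theorem 1.* 1) We have $c_u^*(y)\ge c_u^*(\omega^*)+d_u^*(y-\omega^*)$. Inserting this in (5) gives

$$R_u(T)\ge\int_0^T\big(\Gamma_u(d_u)-(\omega_u-\omega^*)(d_u-d_u^*)\big)dt.$$

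Sum over $u$ and apply (8) with $(z,w)=(d^*,\omega^*)$. This proves the inequality, and (4) gives the rest.

2) Since $\Delta$ is bounded, (3) gives $\int_0^T\omega_j=D^{-1}\int_0^T(P-\sum_ud_u)+O(1)$ on any trajectory. If owner $o$ switches to $d^c$, each $\int_0^T\omega_j$ therefore changes by $D^{-1}\int_0^T(S_o(d)-S_o(d^c))+O(1)$. For $u\in o$ put

$$\Gamma_u^c(z)=c_u(z)-c_u(d_u^c)-\big(\omega^c-S_o(d^c)/D\big)(z-d_u^c).$$

The optimality conditions of (6) and strict convexity show that $\Gamma_u^c\ge0$, with equality only at $d_u^c$. The gain from the switch is

$$\int_0^T\sum_{u\in o}\big(\Gamma_u^c(d_u)-(\omega_u-\omega^c)(d_u-d_u^c)\big)dt+O(1).$$

Sum over owners and apply (8) with $(z,w)=(d^c,\omega^c)$. The averages of $(\omega_u-\omega^c)^2$ and $\Gamma_u^c(d_u)$ tend to zero. By compactness $d\to d^c$ in mean square, so $J(T)$ tends to the OLC cost of $d^c$. Comparing the objective of (6) at $d^c$ and $d^*$ gives the bound.

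3) Apply (8) with $z=0$ and $w=P/D$, and use the hypothesis and (3):

$$\int_0^T\sum_uc_u(d_u)\le\int_0^T\sum_u\omega_ud_u+o(T)\le-\int_0^T\sum_uD_u\big(w(\omega_u-w)+(\omega_u-w)^2\big)+o(T).$$

Adding $\int_0^T\sum_uD_u\omega_u^2/2$ gives $J(T)\le Dw^2/2+o(1)$. ∎

**Remark 1.** If $R$ and $\Delta$ are bounded above, the integral in part 1 stays bounded. Then $\omega_j(t)\to\omega^*$ in the ordinary sense at every bus with inertia, because $\omega_j$ is Lipschitz there.

We turn to the converse. Let $\nu_n=2\pi n/\tau$, and let $X^n$ be the span of $\cos\nu_nt$ and $\sin\nu_nt$ for $n\ge1$. A *price map* $\Lambda$ assigns to each $\theta\in X$ a linear functional $\langle\Lambda\theta,\cdot\rangle$ on $X$ that is continuous in the sup norm. Nothing is assumed about the dependence on $\theta$. We apply such functionals to other smooth periodic functions after removing the mean. Consider the inequalities

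$$\langle\Lambda\theta-\Lambda\varphi,\ \sigma(\theta-\varphi)\rangle\ge0\quad\text{whenever }\|\theta-\varphi\|_\infty<\varepsilon, \tag{9}$$

$$\langle\Lambda\theta,\ M_u\ddot\theta+D_u\dot\theta\rangle\ge0\quad\text{for all }\theta\text{ and all types }u. \tag{10}$$

**Lemma 2.** *If a price map satisfies (9), then*

$$\langle\Lambda\theta-\Lambda\varphi,\ \theta-\varphi\rangle\ge0\quad\text{for all }\theta,\varphi\in X. \tag{11}$$

*If also $\sigma=\sin$, and (10) and Condition 1 hold, then $\Lambda\theta=k\dot\theta$ for some constant $k\ge0$.*

Call a tariff $G$ *zero-phase* if for every period $\tau$ there are real numbers $h_n$ such that $\langle G\omega,e\rangle=h_n\langle\omega,e\rangle$ for all $\omega\in X$ and $e\in X^n$.

**Lemma 3.** *Consider the linearized model under Condition 1. Suppose no two-bus network has a money pump in which a single unit, of type $u$, has nonzero load. Then $G_u$ is zero-phase.*

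**Lemma 4.** *A zero-phase tariff has the form $G\omega=a+k\omega$.*

*Proof of Theorem 2.* Theorem 1 gives (b)⇒(a).

Next suppose that there is no pump of the kind described in the last part of the theorem. In the linearized model, Lemma 3 shows that every $G_u$ is zero-phase. In the sinusoidal model, fix $\tau$, put $\Lambda_u\theta=G_u\dot\theta$, and test three networks.

- *One bus with units $u,v$.* For any $\theta,x\in X$, the loads $d_u=x-M_u\ddot\theta-D_u\dot\theta$ and $d_v=-x-M_v\ddot\theta-D_v\dot\theta$ form a cycle. It pays $\langle\Lambda_u\theta-\Lambda_v\theta,x\rangle$ plus a term independent of $x$. Hence all the $\Lambda_u$ are the same price map $\Lambda$.
- *One bus with one unit.* The cycle $d_u=-M_u\ddot\theta-D_u\dot\theta$ gives (10).
- *Two buses with one unit each and angles $\theta,\varphi$.* Take $p_1=-p_2$ to be the mean line flow, and define the loads by (1). The cycle pays $-B\langle\Lambda\theta-\Lambda\varphi,\sigma(\theta-\varphi)\rangle$ plus a term independent of $B$. Letting $B\to\infty$ gives (9).

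Lemma 2 shows that every $G_u$ is zero-phase. In both models, Lemma 4 now gives $G_u\omega=a_u+k_u\omega$. So if some tariff is not of this form, a pump of the stated kind exists.

Given such a pump, let $\bar\pi_u$ be the mean price at $u$. Give each unit with nonzero load the cost $c_u(z)=\bar\pi_uz+z^2/(2\alpha)$ on an interval containing the range of $d_u$. Give the other units $A_u=\{0\}$ and zero cost. Then $c_u^*(\bar\pi_u)=0$, and since $d_u$ has mean zero,

$$\lim_{T\to\infty}\frac{R(T)}T=-\sum_u\langle\pi_u,d_u\rangle+\frac1{2\alpha}\sum_u\langle d_u,d_u\rangle.$$

This is negative for large $\alpha$. Some frequency is nonconstant, since otherwise all prices would be constant and the cycle would pay nothing. This proves the last part of the theorem and contradicts (a).

Thus (a) implies $G_u\omega=a_u+k_u\omega$. Finally, take one bus with one unit and $c_u(z)=z^2/2$ on a large interval. For any $w$, the constants $\omega=w$, $d_u=a_u+k_uw$ and $p=d_u+D_uw$ form a trajectory with zero regret. By (a), $w=\omega^*=p/(1+D_u)$, so $a_u+k_uw=w$. As $w$ is arbitrary, (b) follows. ∎

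*Proof of Theorem 3.* Multiplying (1) by $\omega_j$, summing and averaging gives $\sum_u\langle\omega_u,d_u+D_u\omega_u\rangle=0$ on every cycle. So (7) excludes pumps.

Conversely, suppose there is no $\varepsilon$-small pump of period $\tau$. Let $\mathcal V$ be the space of finitely supported maps from $X$ to $X$. We think of $v(\theta)$ as the power drawn at a bus whose angle is $\theta$. Write $[\theta;x]$ for the map with value $x$ at $\theta$ and zero elsewhere. Introduce two kinds of elements.

- A *unit element*, for a type $u$ and $\theta,d\in X$, has vector $[\theta;\,d+M_u\ddot\theta+D_u\dot\theta]$ and cost $-\Psi_u(\dot\theta,d)$.
- A *line element*, for $0<\|\theta-\varphi\|_\infty<\varepsilon$, has vector $[\theta;s]-[\varphi;s]$ and cost $0$. Here $s$ is $\sin(\theta-\varphi)$ minus its mean.

Let $q(v)$ be the infimum of the total cost of finite lists of elements whose vectors sum to $v$. Unit elements alone represent every $v$, so $q<\infty$. Concatenating lists shows that $q$ is subadditive.

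We claim that $q(0)=0$. The empty list gives $q(0)\le0$. Suppose a list with sum zero has negative cost. Create one bus for each angle that occurs in it. Repeat the list $N$ times, and add at each bus one unit element with $d=-M_u\ddot\theta-D_u\dot\theta$, whose vector is zero. For large $N$ the cost is still negative, and every bus now hosts a unit.

Let $B_{ij}$ be the number of line elements joining $i$ and $j$, and let $p_j$ be the mean flow out of bus $j$. The vanishing of the vector sum is exactly (1). Some connected component has positive total payment, so it is an $\varepsilon$-small pump. This contradiction proves the claim.

It follows that $q(v)\ge-q(-v)>-\infty$. The function $\tilde q(v)=\lim_nq(nv)/n=\inf_nq(nv)/n$ is therefore finite, subadditive and homogeneous for positive rationals. The usual proof of the Hahn–Banach theorem applies to real-valued functionals on a rational vector space. It gives an additive $\ell:\mathcal V\to\mathbb R$ with $\ell\le\tilde q\le q$.

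Put $\langle\Lambda\theta,x\rangle=-\ell([\theta;x])$. Applying $\ell\le q$ to a unit element gives

$$\Psi_u(\dot\theta,d)\le\langle\Lambda\theta,\ d+M_u\ddot\theta+D_u\dot\theta\rangle. \tag{12}$$

By (12), the additive functional $\Lambda\theta$ is bounded below on a ball about $0$. It is therefore continuous and real-linear, so $\Lambda$ is a price map. Line elements give (9), and (12) with $d=0$ gives (10). By Lemma 2, $\Lambda\theta=k\dot\theta$ with $k\ge0$. Since $\langle\dot\theta,\ddot\theta\rangle=0$, inequality (12) becomes (7).

If $\Psi_u(\omega,d)=\langle\pi_u(\omega),d\rangle$, scaling $d$ by arbitrary real numbers in (7) gives $\langle\pi_u(\omega)-k\omega,d\rangle=0$ for all $d\in X$. Conversely, this identity implies (7). ∎

*Proof of Theorem 4.* Put $\Lambda\theta=G_u\dot\theta$ and $g=g_u$. If (9) fails for some period, the two-bus cycle in the proof of Theorem 2 is a pump for all large $B$. Suppose instead that (9) holds for every period. Then so does (11).

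Take smooth 1-periodic $U,V$ with mean zero, and set $\theta(t)=\tau U(t/\tau)$ and $\varphi(t)=\tau V(t/\tau)$. By fading memory, $g$ is continuous and $(G_u\dot\theta)(\tau s)\to g(\dot U(s))$ uniformly in $s$ as $\tau\to\infty$. The same holds for $\varphi$. Dividing (11) by $\tau$ gives

$$\langle g(\dot U)-g(\dot V),\ U-V\rangle\ge0.$$

Replacing $U(s),V(s)$ by $-U(-s),-V(-s)$ reverses the sign of the left side, so it vanishes. Taking $V=0$ gives $\langle g(\dot U),U\rangle=0$, and then $\langle g(\dot U),V\rangle=-\langle g(\dot V),U\rangle$.

Hence $g(\dot U)$, with its mean removed, is linear in $U$. Choose $U$ so that $\dot U$ takes the values $0$ and $1$, and scale it by $w$. This gives $g(w)-g(0)=w(g(1)-g(0))$, so $g$ is affine. ∎

## V. Case studies

The following examples are exact calculations.

### A. A smoothed price

Let $b\dot\pi+\pi=\omega$ with $b>0$, on a single bus with one unit. The load $d=-M_u\dot\omega-D_u\omega$ produces $\omega=W\cos\nu t$ and earns

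$$\frac{W^2}2\cdot\frac{M_ub\nu^2-D_u}{1+b^2\nu^2}$$

per unit time. If $M_u>0$, this is positive for fast oscillations, however small $b$ is.

### B. A curved price

Let $\pi=\omega+\beta\omega^2$ on two identical buses joined by a sinusoidal line. Choose

$$\eta=\theta_1-\theta_2=A\cos\nu t,\qquad w=\tfrac12(\omega_1+\omega_2)=\tfrac12A\nu\sin2\nu t.$$

Then $\pi_1-\pi_2=\dot\eta(1+2\beta w)$. The line contributes $2\beta B\langle\dot w,1-\cos\eta\rangle$ to the payment, inertia contributes nothing, and damping contributes $-D_uA^2\nu^2/2$. With $J_2$ the Bessel function, the total is

$$\frac{A^2\nu^2}2\Big(\frac{4\beta B\,J_2(A)}A-D_u\Big).$$

For $B=10$, $D_u=0.1$ and $\beta=0.5$, an angle swing of $A=0.05$ rad is already profitable. The frequency deviations are at most $A\nu$, which can be arbitrarily small. The owner stores energy in the line while the price curve is flat, and releases it while the curve is steep.

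### C. Loads with unknown delay and sampling

Take regular costs and the frequency tariff. Let $f_u=(c_u^*)'$, and let $\bar\omega_u(t)$ be the average of $\omega_u$ over $[0,t]$. Then

$$\frac d{dt}\big[t\,c_u^*(\bar\omega_u)\big]=\omega_uf_u(\bar\omega_u)-c_u(f_u(\bar\omega_u)),$$

so the rule $d_u=f_u(\bar\omega_u)$ has zero regret.

Now let the load use $f_u(\bar\omega_u(s_u(t)))$, where $s_u(t)\le t$ is the time of its latest sample and $t-s_u(t)$ is bounded. Since $\bar\omega_u(t)-\bar\omega_u(s_u(t))=O(1/t)$, uniform continuity gives regret $o(T)$. On a synchronous trajectory, Theorem 1 yields $\bar\omega_u(t)\to\omega^*$, and hence $d_u(t)\to d_u^*$. No relation between the delays, the gains and the network is needed.

### D. The role of Condition 1

Suppose $M_u\le bD_u$ for all types. On a cycle, use the price $\omega+\tilde\theta/b$, where a tilde denotes removal of the mean. With $\eta_{ij}=\theta_i-\theta_j$, the total payment in the sinusoidal model is

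$$-\sum_u(D_u-M_u/b)\langle\omega_u,\omega_u\rangle-\frac1b\sum_{\text{lines}}B_{ij}\langle\tilde\eta_{ij},\sin\eta_{ij}\rangle.$$

This is nonpositive when all $|\eta_{ij}|<\pi/2$, because the sine is increasing there. So Theorem 3 fails without Condition 1. A known bound on $M_u/D_u$ permits some memory in the price, but by Theorem 4 it does not permit a curved steady-state price.

## VI. Conclusion

On lossless networks, paying the local frequency deviation makes no-regret loads solve OLC in time average, provided synchronism is kept. When inertias are positive and their ratio to damping is unbounded, it is the only causal, time-invariant, fading-memory local tariff that does so on every network. With sinusoidal flows and unbounded ratio, a multiple of the same payment bounds every normalized local billing rule that is free of money pumps.

The necessity results range over all line strengths, so a tariff tuned to one known network can escape them. We have not treated line losses, voltage dynamics or prices that use communication. We have also not shown that self-interested loads preserve synchronism under sinusoidal flows.

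## Appendix: Proofs of Lemmas

### 1) Proof of Lemma 1

Put $r_j=p_j-\sum_{u\text{ at }j}(z_u+D_uw)$, so that $\sum_jr_j=0$. Let

$$E=\tfrac12\sum_uM_u(\omega_u-w)^2+\sum_{\text{lines}}B_{ij}\int_0^{\theta_i-\theta_j}\sigma(\eta)\,d\eta\ \ge0.$$

Multiply (1) by $\omega_j-w$, sum over $j$ and integrate. The left side of (8) equals

$$E(0)-E(T)+\sum_jr_j\big(\theta_j(T)-\theta_j(0)\big).$$

Since the $r_j$ sum to zero, this is at most $C(1+\Delta(T))$. ∎

### 2) Proof of Lemma 2

*Monotonicity.* Let $\eta=\theta-\varphi$ and take $N>\|\eta\|_\infty/\varepsilon$. Apply (9) to consecutive points of $\varphi+m\eta/N$, $m=0,\dots,N$. Each inequality has the same test function $\sigma(\eta/N)$, so their sum telescopes to $\langle\Lambda\theta-\Lambda\varphi,\sigma(\eta/N)\rangle\ge0$. Multiplying by $N$ and letting $N\to\infty$ gives (11).

*Pure harmonics.* By (10) and Condition 1,

$$\langle\Lambda\theta,\ddot\theta\rangle\ge0\quad\text{for all }\theta\in X. \tag{13}$$

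For $e\in X^n$, inequalities (11) and (13) give $\langle\Lambda0,e\rangle\le\langle\Lambda e,e\rangle\le0$. Using $\pm e$ and the density of trigonometric polynomials, we obtain $\Lambda0=0$. Consequently $\langle\Lambda e,e\rangle=0$ on every $X^n$.

*Linearity.* Fix $e\in X^n$ and $f\in X^m$. For nonzero real $s,t$ put

$$\alpha(s)=\langle\Lambda(se),f\rangle/s,\qquad\beta(t)=\langle\Lambda(tf),e\rangle/t.$$

Inequality (11) for the pair $se,tf$ reads $st(\alpha(s)+\beta(t))\le0$. For $s>0>s'$ and $t>0>t'$, this gives

$$\alpha(s)+\beta(t)\le0,\quad\alpha(s')+\beta(t')\le0,\quad\alpha(s)+\beta(t')\ge0,\quad\alpha(s')+\beta(t)\ge0.$$

The first two left sides have the same sum as the last two, so all four vanish. Thus $\alpha$ is constant, and density gives $\Lambda(se)=s\Lambda e$.

For arbitrary $\theta\in X$, inequality (11) for the pair $\theta,se$ now reads

$$\langle\Lambda\theta,\theta\rangle-s\big(\langle\Lambda\theta,e\rangle+\langle\Lambda e,\theta\rangle\big)\ge0\quad\text{for all real }s.$$

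Hence

$$\langle\Lambda\theta,e\rangle=-\langle\Lambda e,\theta\rangle. \tag{14}$$

The right side is linear in $\theta$. So $\Lambda$ is linear, and it is skew on trigonometric polynomials.

*Zero phase.* The nonnegative quadratic form (13) vanishes on each $X^n$, so its polarization vanishes on $X^n\times X^m$. By (14), this says $(\nu_n^2-\nu_m^2)\langle\Lambda e,f\rangle=0$. Thus $\Lambda$ preserves each plane $X^n$ and is skew there. Therefore $\Lambda e=h_n\dot e$ on $X^n$, for some real $h_n$.

*Equal slopes.* Let $\eta\in X$ be a trigonometric polynomial. By (9), $\langle\Lambda\eta,\sin(s\eta)\rangle\ge0$ for small $s>0$. Since $\langle\Lambda\eta,\eta\rangle=0$, expanding the sine gives $\langle\Lambda\eta,\eta^3\rangle\le0$. Reversing time changes the sign of this expression, so it is zero.

Write $\eta=\sum_{n\ne0}a_ne^{\mathrm i\nu_nt}$ and $\psi(n)=nh_{|n|}$. After symmetrization, the identity becomes

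$$\sum_{n_1+n_2+n_3+n_4=0}\big(\psi(n_1)+\psi(n_2)+\psi(n_3)+\psi(n_4)\big)\,a_{n_1}a_{n_2}a_{n_3}a_{n_4}=0.$$

This polynomial in $a_n$ and $a_{-n}=\overline{a_n}$ vanishes identically, so every bracket is zero. The quadruples $(1,1,n,-n-2)$ give $\psi(n+2)=\psi(n)+2\psi(1)$ for $n\ge1$. The quadruple $(2,2,-1,-3)$ then gives $\psi(2)=2\psi(1)$. Hence all $h_n$ equal one constant $k$.

By (14) and density, $\Lambda\theta=k\dot\theta$ for every $\theta\in X$. Finally, (10) gives $k\ge0$. ∎

### 3) Proof of Lemma 3

Write $G=G_u$. Fix a period, an angle $\theta\in X$ and a number $\nu>0$ different from all the $\nu_m$. Let $\theta^{(m)}$ be the component of $\theta$ in $X^m$.

Place one unit of type $u$ at bus 1. Place $N$ idle units of a type $v$ with $M_v>0$ at bus 2, and take $B=NM_v\nu^2$ and $p=0$. If bus 1 has angle $\theta$, bus 2 obeys

$$\ddot\varphi+(D_v/M_v)\dot\varphi+\nu^2(\varphi-\theta)=0.$$

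This has a unique solution $\varphi\in X$, independent of $N$. The load $d=B(\varphi-\theta)-M_u\ddot\theta-D_u\dot\theta$ completes a cycle. Since it is not a pump for any $N$, we have $\langle G\dot\theta,\varphi-\theta\rangle\le0$.

By Condition 1 we may let $D_v/M_v\to0$. Dominated convergence of the Fourier series gives

$$\sum_m\frac{\nu_m^2}{\nu^2-\nu_m^2}\,\langle G\dot\theta,\theta^{(m)}\rangle\le0.$$

Letting $\nu\to\nu_n$ from each side shows that $\langle G\dot\theta,\theta^{(n)}\rangle=0$ for all $n$. Therefore, for every period, every $\theta\in X$ and every shift $L$,

$$\langle G\dot\theta,\ \theta(\cdot+L)+\theta(\cdot-L)\rangle=\sum_n2\cos(\nu_nL)\,\langle G\dot\theta,\theta^{(n)}\rangle=0. \tag{15}$$

Now take $U,V\in X$ of period $\tau$, and let $L$ be a large multiple of $\tau$. Let $\chi$ be a smooth cutoff supported in $(0,L)$ and equal to $1$ on $[1,L-1]$, with first and second derivatives bounded independently of $L$. Define a $4L$-periodic angle by

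$$\theta(t)=\chi(t)U(t)+\chi(t-L)V(t),\qquad0\le t<4L,$$

and subtract its mean, which is $O(1/L)$.

The shifts of $\dot\theta$ are bounded and equicontinuous, uniformly in $L$. By fading memory, $G\dot\theta$ is uniformly bounded. Far from the multiples of $L$, it is uniformly close to $G\dot U$ on the first block, to $G\dot V$ on the second, and to the constant $G0$ on the other two. Letting $L\to\infty$ in (15) gives

$$\langle G\dot U,V\rangle+\langle G\dot V,U\rangle=0.$$

Hence the price map $\Lambda U=G\dot U$ is linear and skew. It commutes with time shifts, so it preserves each $X^n$ and acts there as $h_n\,d/dt$ with $h_n$ real. For $e\in X^n$, skewness gives $\langle G\dot U,e\rangle=-h_n\langle\dot e,U\rangle=h_n\langle\dot U,e\rangle$. ∎

### 4) Proof of Lemma 4

Let $\check\omega(t)=\omega(-t)$. For smooth periodic $\omega$ with mean zero, the continuous functions $(G\omega)(t)$ and $(G\check\omega)(-t)$ have the same nonconstant Fourier components. They therefore differ by a constant.

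Let $\omega$ be any bounded continuous signal. Choose uniformly bounded smooth functions $x_n$, supported in $(-n,n)$, that converge to $\omega$ uniformly on compact sets. Let $\omega_n$ be the $6n$-periodic extension of $x_n(t)-x_n(t-2n)$ from $[-n,5n]$. It has mean zero and vanishes on $[3n,5n]$. Evaluating the constant difference at $t=0$ and $t=4n$ gives

$$(G\omega_n)(0)-(G\check\omega_n)(0)=(G\omega_n)(4n)-(G\check\omega_n)(-4n).$$

By fading memory the right side tends to zero. Thus $\gamma(\omega)=\gamma(\check\omega)$ for every bounded continuous $\omega$.

By causality, $\gamma(\omega)$ is unchanged if we replace the future of $\omega$ by the constant $\omega(0)$. The reversal of that signal has a constant past, so $\gamma(\omega)=g(\omega(0))$, where $g$ is the steady-state curve. Hence $G$ is memoryless.

Finally, the zero-phase property for $\omega=A\cos t$ shows that $g(A\cos t)-h_1A\cos t$ is constant in $t$, for every $A$. So $g$ is affine. ∎
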